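# The Capacity of Sparse Backpropagation: A Squared-Cosine Law for Linear Layers with Gaussian Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse backpropagation saves work by replacing the gradient of each example with an estimate that may point in a very different direction. This paper determines the exact cost of that error for high-dimensional linear layers with independent Gaussian inputs and backward signals, a scalar output, and squared loss. A layer with $p$ weights and per-example estimation angle $\theta$ has the capacity of $p\cos^2\theta$ weights, and the capacities of independent layers add. Below capacity, stochastic sparse backpropagation fits arbitrary labels in $O(\log(1/\epsilon))$ epochs. Above capacity, the best attainable loss on $N$ random labels tends to $1-p\cos^2\theta/N$. This holds even for a computationally unbounded learner that sees every estimated gradient and adaptively obtains $n^{1/6}$ further bits about each example, where $n$ is the width. For top-$k$ sparseness with ratio $r$, the retained fraction $\cos^2\theta$ is asymptotic to $2r\ln(1/r)$ as $r\to0$. We also analyze a variant of memorized sparse backpropagation whose memory is rescaled by the residual and cleared after each mini-batch. For every sufficiently small fixed $r$, a suitable batch size and memory ratio let it retain more than 90% of the capacity of a single layer.

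## 1. Introduction

The backward pass accounts for a large share of the cost of training a neural network. Sparse backpropagation (SBP) reduces this cost by passing on only the $k$ largest of the $n$ coordinates of each backward signal [1]. Zhang, Yang, Ren, Su and Sun [2] studied the method through the angle between the estimated and the true gradient. They also proposed memorized sparse backpropagation (MSBP), which adds the discarded coordinates to the next signal. In their experiments, SBP is accurate at sparse ratio $r=k/n=0.04$ and degrades at $r\le0.002$, where memory repairs most of the damage. Two questions remain.

On the side of sparseness, it is not known what a large estimation angle costs. The guarantee in [2] makes the angle small by taking $r$ close to one, whereas the useful ratios are close to zero. It is also unclear whether a better optimizer could undo the damage, since the forward pass remains exact.

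On the side of memory, the usual explanation does not apply. The coordinates discarded for one example are later multiplied by the input of a different example. The errors in the weight updates therefore do not telescope, as they do in ordinary error feedback.

This paper addresses both questions for linear layers whose inputs and backward signals are independent Gaussian vectors. The output is scalar, the sparse ratio is fixed, and the number of examples is proportional to the number of weights. The contributions are as follows.

1. **An exact capacity law.** If layer $l$ has $p_l$ weights and estimation angle $\theta_l$, the capacity is
$$N_*=\sum_l p_l\cos^2\theta_l .$$
Below $N_*$, SBP with suitable layerwise learning rates converges linearly (Theorem 1). Above $N_*$, the best loss on random labels tends to $1-N_*/N$, among all learners that obtain at most $n^{1/6}$ further bits per example from forward passes or any other source (Theorem 2). This is the loss of exact least squares with only $N_*$ parameters.

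2. **A provable benefit of memory.** Without memory, the fraction of capacity retained by top-$k$ vanishes with $r$. For one layer, a residual-rescaled memory that is cleared between mini-batches can retain more than $0.9$ at every sufficiently small $r$ (Theorem 3).

## 2. Related Work

Biased compression of gradients can cause divergence [3], and storing the error in parameter space restores convergence [4]. For compression inside a network, recent guarantees rely on storage for every example [5], on reusing examples in consecutive steps [6], or on fresh unbiased randomization [7]. Dithering has also been added to the backward pass deliberately [8]. These works modify the method to remove its bias. We ask how much can be learned when the bias stays.

Linear SBP is a Kaczmarz iteration with a mismatched adjoint, for which Lorenz, Rose and Schöpfer [9] give convergence conditions. With no adjoint at all, solving a linear system can require linearly many products [10], and least-squares solutions can be unidentifiable [11]. Theorem 2 gives the exact loss in a model where part of the adjoint is known.

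The closest mathematical result is due to Akemann, Byun and Kang [12]. They consider two complex Gaussian $N\times p$ matrices whose corresponding entries have correlation $\cos\theta$. The limiting spectrum of their cross product fills an ellipse, which reaches the origin at $N=p\cos^2\theta$. Thus the location of the threshold for a plain gradient iteration in that ensemble can be read from their work. We prove convergence up to this threshold for rank-one, non-Gaussian gradients in several layers. We then show that no learner in the stated class can cross it, and we find the optimal loss beyond it.

The proofs use intrinsic freeness [13], a Fock-space factorization in the style of Lehner [14], and noncommutative martingale inequalities [15]. They also use two classical devices: the rectangle property of communication protocols and the dyadic argument of Rademacher and Menshov.

## 3. Preliminary

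Fix $L\ge1$ and $\alpha>0$. All asymptotic statements refer to the regime
$$n\to\infty,\qquad (\log n)^4\le d\le n,\qquad \frac{N}{nd}\to\alpha .$$
We write "w.h.p." for "with probability tending to one". The letter $Z$ denotes a standard normal variable, and $\varphi$ is its density.

**Definition 1 (Gaussian layer model).** The parameters are $w=(W^1,\dots,W^L)$ with $W^l\in\mathbb R^{n\times d}$, so there are $p=Lnd$ weights. Example $\mu\in\{1,\dots,N\}$ has a label $y_\mu$, inputs $x_\mu^l\sim\mathcal N(0,I_d)$ and backward signals $u_\mu^l\sim\mathcal N(0,I_n)$. All inputs and signals are independent. The prediction, residual and loss are
$$f_\mu(w)=\frac1{\sqrt N}\sum_{l=1}^L\langle u_\mu^l,W^lx_\mu^l\rangle,\qquad e_\mu=f_\mu(w)-y_\mu,\qquad \ell(w)=\frac{\|e\|^2}{N}.$$

The backward pass supplies an estimate $v_\mu^l$ in place of $u_\mu^l$, and it supplies the same estimate at every visit to the example. The pairs $(u_\mu^l,v_\mu^l)$ are independent of each other and of the inputs, and are identically distributed within each layer.

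**Definition 2 (Backward rule and estimation angle).** The law of $(u,v)$ is a *backward rule with angle* $\theta\in(0,\pi/2)$ if the following hold.

- **(R1)** It is invariant when the same signed permutation is applied to $u$ and $v$.
- **(R2)** $\mathbb E[u\mid v]=v$, and there is a constant $c_0>0$ such that $\mathbb E[\exp(c_0\langle h,u-v\rangle^2)\mid v]\le2$ for all unit vectors $h$.
- **(R3)** For every $\epsilon>0$, $\ \mathbb P\big(\big|\|v\|^2/n-\cos^2\theta\big|>\epsilon\big)=o(n^{-2})$.

The angle between the true gradient $ux^{\rm T}$ and its estimate $vx^{\rm T}$ then tends to $\theta$. This is the per-example gradient estimation angle of [2].

**Top-$k$ is a backward rule.** Fix $r\in(0,1)$ and let $k=\lfloor rn\rfloor$. Define $\tau_r$ by $\mathbb P(|Z|>\tau_r)=r$, and put
$$\psi(r)=\mathbb E[Z^2;|Z|>\tau_r]=r+2\tau_r\varphi(\tau_r).$$
Write $u=\rho z+\sqrt{1-\rho^2}\,z'$, where $z,z'$ are independent standard Gaussian vectors and $\rho\in(0,1]$. Here $z$ is the signal that reaches the layer, and $\rho=1$ means that it arrives intact. Then
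$$v=\rho\,\mathrm{top}_k(z)\quad\text{is a backward rule with}\quad\cos^2\theta=\rho^2\psi(r).$$
Condition (R1) is clear. Given $v$, the discarded coordinates of $z$ are independent normals truncated to a symmetric interval, which gives (R2). Condition (R3) follows from the law of large numbers and Gaussian concentration, because $\|\mathrm{top}_k(z)\|$ is 1-Lipschitz. Similarly, $v=\sqrt{2/\pi}\,\mathrm{sign}(u)$ is a backward rule with $\cos^2\theta=2/\pi$.

## 4. A Capacity Law for Sparse Backpropagation

Throughout this section we work in the Gaussian layer model, and layer $l$ uses a backward rule with angle $\theta_l$. Set
$$\alpha_*=\sum_{l=1}^L\cos^2\theta_l,\qquad N_*=\alpha_*nd.$$

### 4.1 Convergence Below Capacity

One step of SBP draws $\mu$ uniformly and performs
$$W^l\leftarrow W^l-\frac{\eta}{\sin^2\theta_l}\cdot\frac{e_\mu\,v_\mu^l(x_\mu^l)^{\rm T}}{\sqrt N},\qquad l=1,\dots,L. \tag{1}$$
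For $L=1$ and $v=\mathrm{top}_k(u)$, this is exactly the algorithm of [1, 2] with a constant learning rate, since $\mathrm{top}_k(e_\mu u)=e_\mu\mathrm{top}_k(u)$.

**Theorem 1 (Convergence of SBP).** *Suppose $\alpha<\alpha_*$. There are constants $C,c,\eta_0>0$, independent of $n$, such that the following holds w.h.p. over the inputs and signals. For all labels, all $w_0$, all $0<\eta\le\eta_0$ and all $t\ge0$, the iterates of (1) satisfy*
$$\mathbb E\,\ell(w_t)\le C\exp(-c\eta t/N)\,\ell(w_0),$$
*where the expectation is over the sampled indices.*

The angles may be arbitrarily close to $\pi/2$, provided the model has enough weights. The mean update is governed by a nonsymmetric kernel, so the loss need not decrease monotonically. The proof bounds the resolvent of this kernel on a half-plane and obtains a different quadratic Lyapunov function. It is given in Appendix B.1.

### 4.2 The Optimal Loss

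To rule out better optimizers, we grant the learner much more than SBP uses.

**Definition 3 (Learner with budget $B$).** A learner sees all $x_\mu^l$, $v_\mu^l$ and $y_\mu$. It may repeatedly choose an example $\mu$ and ask any yes/no question about the true signals $(u_\mu^1,\dots,u_\mu^L)$, with at most $B$ questions per example. It then outputs a vector. It may be adaptive, randomized and computationally unbounded.

A forward pass whose output is rounded to $b$ bits costs $b$ questions. The definition therefore covers momentum, Adam, preconditioning, line search, other training losses and zeroth-order corrections, with up to $B/b$ forward passes per example.

**Theorem 2 (Capacity law).** *Let the labels be independent uniform signs, independent of the other data, and fix $\epsilon>0$. Put $\ell_*=\max\{0,\,1-\alpha_*/\alpha\}$.*

*(a) The output $\hat w$ of every learner with budget $n^{1/6}$ satisfies $\ell(\hat w)\ge\ell_*-\epsilon$ w.h.p.*

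*(b) Some learner achieves $\ell(\hat w)\le\ell_*+\epsilon$ w.h.p. using a constant number of forward passes per example, each rounded to $O(\log n)$ bits.*

For $\alpha_*<\alpha<L$, weights with zero loss exist w.h.p., as Theorem 1 shows when applied to top-$k$ with $\rho=1$ and $r$ close to one. Part (a) says that the learner cannot find them. In this sense the information loss discussed in [2] is real, and it amounts to a fraction $\sin^2\theta_l$ of the weights of layer $l$.

The main step of the proof shows that no direction the learner can compute is atypical for the discarded part of the gradients. That part then acts as noise proportional to the size of the weights, and the problem reduces to ridge regression. Details are in Appendix B.2.

## 5. The Capacity of Memorized Sparse Backpropagation

### 5.1 The Method

In this section $L=1$. Fix a batch size $M$ and a memory ratio $\gamma\in[0,1]$.

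> **Algorithm 1. One mini-batch of residual-rescaled MSBP**
>
> 1. Draw $\mu_1,\dots,\mu_M$ independently and uniformly, and set $\mathbf m\leftarrow0$.
> 2. For $t=1,\dots,M$, set $g_t\leftarrow\mathrm{top}_k(u_{\mu_t}+\mathbf m)$ and then $\mathbf m\leftarrow\gamma(u_{\mu_t}+\mathbf m-g_t)$.
> 3. Update $W\leftarrow W-\eta N^{-1/2}\sum_{t}e_{\mu_t}g_tx_{\mu_t}^{\rm T}$.

As in [2], every message has at most $k$ nonzero entries, and all examples share one memory vector in $\mathbb R^n$. There are two changes to the memory. It is cleared between batches, and the residual multiplies the message after sparsification. When the residuals are nonzero, this is MSBP with the example-dependent memory ratio $\gamma e_{\mu_{t+1}}/e_{\mu_t}$ inside a batch and zero between batches.

### 5.2 What the Memory Recovers

Let $\mathrm{thr}_\tau(a)=a\mathbf 1\{|a|>\tau\}$, and let $Z_1,Z_2,\dots$ be independent standard normals. Starting from $m_1=0$, define thresholds $\tau_t$ and scalar random variables $m_t$ by
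$$\mathbb P(|m_t+Z_t|>\tau_t)=r,\qquad m_{t+1}=\gamma\big(m_t+Z_t-\mathrm{thr}_{\tau_t}(m_t+Z_t)\big). \tag{2}$$
Put
$$\Phi_t(a)=\mathbb E\,\mathrm{thr}_{\tau_t}(a+m_t),\qquad \Phi=\frac1M\sum_{t=1}^M\Phi_t,\qquad \chi(r,\gamma,M)=\frac{(\mathbb E\,Z\Phi(Z))^2}{\mathbb E\,\Phi(Z)^2}.$$
Without memory, $\chi(r,0,M)=\psi(r)$.

For $x\ge0$, let $\omega(x)$ be the mean overshoot when a standard Gaussian random walk started at zero first exceeds $x$. Define
$$\Psi(a)=\int_0^a\big(|x|+\omega(|x|)\big)\,dx,\qquad \kappa=\frac{(\mathbb E\,Z\Psi(Z))^2}{\mathbb E\,\Psi(Z)^2}.$$

**Theorem 3 (Capacity with memory).** *Consider the Gaussian layer model with $L=1$.*

*(a) Fix $r,\gamma,M$. If $\alpha<\chi(r,\gamma,M)$, the conclusion of Theorem 1 holds for Algorithm 1, with $t$ counting mini-batches and constants depending on $r,\gamma,M,\alpha$.*

*(b) We have*
$$\lim_{r\to0}\ \lim_{M\to\infty}\ \lim_{\gamma\uparrow1}\ \chi(r,\gamma,M)=\kappa,\qquad 0.9<\kappa<1 .$$

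Take $\alpha=0.9$, random labels, and a sufficiently small $r$. Without memory, every learner in Theorem 2 has loss at least $1-\psi(r)/0.9-o(1)$, which is barely better than predicting zero. With suitable $M$ and $\gamma<1$, Algorithm 1 drives the loss to zero at a linear rate.

**Comparison to error feedback.** The proof (Appendix B.3) uses no telescoping of errors. The memory acts as a dither: it makes different visits to the same example select different coordinates. The message averaged over visits is close to $\Phi(u_\mu)$, and the angle of this average controls convergence.

## 6. Further In-Depth Analysis

**Influence of the sparse ratio.** For one layer receiving an intact signal, the theorems give the following fractions of the full capacity.

| Backward pass | Fraction retained |
|---|---|
| Signs of all coordinates | $2/\pi\approx0.64$ |
| Top-$k$, $r=0.04$ | $\approx0.24$ |
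| Top-$k$, $r=0.002$ | $\approx0.023$ |
| Top-$k$, $r=0.001$ | $\approx0.013$ |
| Top-$k$, $r\to0$ | $\sim2r\ln(1/r)$ |
| Algorithm 1, small $r$, suitable $M,\gamma$ | $>0.9$ |

**Influence of depth.** In a stack, each layer receives a signal already sparsified by the layers above. One idealization treats the intervening maps as independent rotations for each example. Rotations preserve angles, which suggests the choice $\rho_L=1$ and $\rho_l=\cos\theta_{l+1}$. For this choice,
$$\alpha_*=\psi(r)+\dots+\psi(r)^L<\frac{\psi(r)}{1-\psi(r)}.$$
At $r=0.04$, such a stack of any fixed depth has less than a third of the capacity of one exactly trained layer.

**Scope.** The model is linear in the weights, and its signals are independent across examples and layers. The theorems do not cover networks whose signals change during training. The lower bound concerns random labels and finitely many bits of additional information. Theorem 3 is a sufficient condition for the variant in Algorithm 1, and it does not cover MSBP with a constant memory ratio. The convergence rates depend on $r$, so no saving in total computation is claimed.

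## 7. Conclusion and Future Work

In the Gaussian layer model, an estimation angle $\theta$ multiplies the number of usable weights by $\cos^2\theta$. Plain sparse backpropagation attains this capacity, and no learner with the stated budget exceeds it. A single shared memory vector, rescaled and periodically cleared, restores most of the capacity of a layer even at very small sparse ratios. Extending the law to networks that learn features, and the memory theorem to a constant memory ratio, remain open.

## Appendix A. Preparation and Lemmas

Constants $C,c>0$ do not depend on $n$. Matrix norms are operator norms unless marked otherwise. We flatten matrices so that $\langle u,Wx\rangle=\langle u\otimes x,W\rangle$. Standard Gaussian bounds give, w.h.p.,
$$\max_{\mu,l}\|x_\mu^l\|^2\le2d,\qquad \sum_\mu x_\mu^l(x_\mu^l)^{\rm T}\preceq2NI\quad\text{for all }l. \tag{3}$$

### A.1 Cited Results

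**Fact 1** ([13, Theorem 2.1]). Let $X=A_0+\sum_iZ_iA_i$, with self-adjoint $m\times m$ coefficients and independent standard normals $Z_i$. Let
$$X_{\rm free}=A_0\otimes1+\sum_iA_i\otimes(\Lambda_i+\Lambda_i^*),$$
where the creation operators on the full Fock space satisfy $\Lambda_i^*\Lambda_j=\delta_{ij}$. Let $\sigma^2=\|\sum_{i\ge1}A_i^2\|$, and let $\bar v^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-\exp(-t^2)$, every eigenvalue of $X$ is within
$$C\big((\sigma\bar v)^{1/2}(\log m)^{3/4}+\bar vt\big)$$
of the spectrum of $X_{\rm free}$. Also $\|X_{\rm free}\|\le\|A_0\|+2\sigma$ [13, Lemma 2.5].

**Fact 2** ([15]). For $q\ge2$ and self-adjoint matrix martingale differences $D_t$,
$$\mathbb E\operatorname{tr}\Big|\sum_tD_t\Big|^q\le C_q\,\mathbb E\operatorname{tr}\Big(\sum_tD_t^2\Big)^{q/2},$$
with $C_q$ independent of the dimension.

**Fact 3** ([16, Theorem 1.1]). Let $F$ have $N$ i.i.d. rows $F_\mu\in\mathbb R^p$, with $p/N\to\phi\in(0,\infty)$. Suppose their second-moment matrix has bounded norm and limiting spectral law $\pi$, and that $\operatorname{Var}(F_\mu^{\rm T}QF_\mu)=o(N^2)$ uniformly over $\|Q\|\le1$. Then for $\lambda>0$, the quantity $N^{-1}\operatorname{tr}(\lambda+FF^{\rm T}/N)^{-1}$ converges in probability to the positive solution $s$ of
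$$1=\lambda s+\phi\int\frac{ts}{1+ts}\,d\pi(t).$$

**Fact 4** (matrix Bernstein [17]). Consider $N$ i.i.d. positive semidefinite $m\times m$ matrices whose mean has bounded norm. If each has norm at most $b$ and $b\log m=o(N)$, their average differs from its mean by $o_P(1)$ in norm.

We apply Fact 4 after truncating vector norms. In each application, the truncation has probability $o(1/N)$ per term and changes the mean by $o(1)$.

**Fact 5** (Spitzer; see [18, XVIII.5]). The mean first ladder height of the standard Gaussian walk is $\omega(0)=1/\sqrt2$.

### A.2 Isotropic Families

Call a family $(u_\mu,\tilde v_\mu)_{\mu\le N}$ *isotropic with angle $\theta$* if there are constants $b,c>0$ with $c/b=\cos\theta$ such that, in probability,
$$\frac{\|u_\mu\|^2}n\to1,\quad \frac{\langle u_\mu,\tilde v_\mu\rangle}n\to c,\quad \frac{\|\tilde v_\mu\|^2}n\to b^2\qquad\text{uniformly in }\mu, \tag{4}$$
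and, with errors measured in operator norm,
$$\frac1N\sum_\mu u_\mu u_\mu^{\rm T}=I+o(1),\quad \frac1N\sum_\mu\tilde v_\mu u_\mu^{\rm T}=cI+o(1),\quad \frac1N\sum_\mu\tilde v_\mu\tilde v_\mu^{\rm T}=b^2I+o(1). \tag{5}$$
For $\theta\in(0,\pi/2)$ we can rescale $\tilde v$ so that $c=\cot^2\theta$, and hence $b^2=c(1+c)$. We then call the family *normalized*.

**Lemma 1.** *Suppose each layer $l$ has a normalized isotropic family with angle $\theta_l$, and that these families are independent of the inputs. Let $A$ and $\tilde A$ have rows $N^{-1/2}\bigoplus_lu_\mu^l\otimes x_\mu^l$ and $N^{-1/2}\bigoplus_l\tilde v_\mu^l\otimes x_\mu^l$, and put $K=A\tilde A^{\rm T}$. Then $\|A\|,\|\tilde A\|\le C$ w.h.p. If $\alpha<\sum_l\cos^2\theta_l$, then w.h.p. there is a matrix $Q$ with*
$$cI\preceq Q\preceq CI,\qquad K^{\rm T}Q+QK=I.$$

### A.3 Known and Hidden Parts of the Gradient

In the setting of Theorem 2, put $c_l=\cot^2\theta_l$. Let $F$ and $U$ have rows
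$$F_\mu=\bigoplus_l\frac{v_\mu^l\otimes x_\mu^l}{\sin\theta_l},\qquad U_\mu=\bigoplus_l\frac{(u_\mu^l-v_\mu^l)\otimes x_\mu^l}{\sin\theta_l}.$$
The learner knows $F$. In the variables $\beta^l=W^l\sin\theta_l/\sqrt N$, the predictions are $f=(F+U)\beta$. For fixed $\lambda>0$, define
$$H=FF^{\rm T}/N,\qquad R=(\lambda+H)^{-1},\qquad \Xi=[\,y,\,-U\,]\in\mathbb R^{N\times(1+p)}.$$
Let $s_\lambda>0$ solve
$$1=\lambda s+\frac1\alpha\sum_l\frac{c_ls}{1+c_ls}.$$
The right side increases with $s$ and equals $\lambda+\alpha_*/\alpha$ at $s=1$. Therefore
$$s_\lambda>1\ \text{ if }\ \lambda<1-\alpha_*/\alpha,\qquad s_\lambda<1\ \text{ if }\ \lambda>1-\alpha_*/\alpha. \tag{6}$$

**Lemma 2.** *$N^{-1}\sum_\mu(R_{\mu\mu}-s_\lambda)^2\to0$ in probability.*

**Lemma 3.** *If $b\in\mathbb R^{1+p}$ is the output of a learner with budget $n^{1/6}$, then*
$$b^{\rm T}\Xi^{\rm T}R\,\Xi\, b=(s_\lambda+o_P(1))\,N\|b\|^2 .$$

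### A.4 The Memory

For Algorithm 1, define $\bar g_\mu=M^{-1}\sum_t\mathbb E[g_t\mid\mu_t=\mu]$. The expectation is over the sampled indices, with the dataset fixed.

**Lemma 4.** *We have $0<\chi(r,\gamma,M)<1$, and $(u_\mu,\bar g_\mu)_\mu$ is isotropic with $\cos^2\theta=\chi(r,\gamma,M)$.*

**Lemma 5.** *The iterated limit in Theorem 3(b) exists and equals $\kappa$. Moreover, $0\le\omega\le\sqrt{2/\pi}$ and*
$$\Psi'(x)=\mathbb E[\Psi'(x+Z);\,x+Z\ge0]\qquad(x\ge0). \tag{7}$$

## Appendix B. Proofs

### B.1 Proof of Theorem 1

We first check isotropy. By (R1) and (R2),
$$\mathbb E\,vu^{\rm T}=\mathbb E\,vv^{\rm T}=\frac{\mathbb E\|v\|^2}{n}I .$$
Jensen's inequality bounds the even moments of each coordinate of $v$ by those of $Z$. With (R3), this gives $\mathbb E\|v\|^2/n\to\cos^2\theta$. Fact 4, applied to the outer products of the stacked vectors $(u_\mu,v_\mu)$, gives (5), because $n\log n=o(N)$.

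For (4), write $\langle u,v\rangle=\|v\|^2+\langle u-v,v\rangle$. Given $v$, the last term is sub-Gaussian with scale $C\|v\|$. Now use (R3), concentration of $\|u\|$, and a union bound over $N=O(n^2)$ examples. Thus $\tilde v^l_\mu=v^l_\mu/\sin^2\theta_l$ defines a normalized isotropic family.

One step of (1) maps $e$ to $e_+=e-\eta A\Delta$, where $\Delta$ is $e_\mu$ times row $\mu$ of $\tilde A$. These rows have bounded norm, so
$$\mathbb E\Delta=\tilde A^{\rm T}e/N,\qquad \mathbb E\|\Delta\|^2\le C\|e\|^2/N. \tag{8}$$
With $Q$ from Lemma 1,
$$\mathbb E[e_+^{\rm T}Qe_+]\le e^{\rm T}Qe-\frac{\eta-C\eta^2}{N}\|e\|^2\le\Big(1-\frac{c\eta}N\Big)e^{\rm T}Qe$$
for $\eta\le\eta_0$. Iterating and using $cI\preceq Q\preceq CI$ proves the theorem. ∎

### B.2 Proof of Theorem 2

We use the ridge identity
$$\min_\beta\big\{\|\zeta-F\beta\|^2+\lambda N\|\beta\|^2\big\}=\lambda\,\zeta^{\rm T}R\zeta. \tag{9}$$
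Its minimizer is $\mathcal R\zeta:=F^{\rm T}R\zeta/N$, and
$$N\|\mathcal R\zeta\|^2=\zeta^{\rm T}HR^2\zeta\le\zeta^{\rm T}R\zeta. \tag{10}$$

**(a)** We may assume $\ell_*>0$. Fix $0<\lambda<\ell_*$, so that $s_\lambda>1$ by (6). Let $\beta$ be the learner's output, and put $\zeta=y-U\beta=\Xi(1,\beta)$. Then $N\ell=\|\zeta-F\beta\|^2$. By (9) and Lemma 3, w.h.p.
$$N\ell+\lambda N\|\beta\|^2\ \ge\ \lambda\,\zeta^{\rm T}R\zeta\ \ge\ \lambda N(1+\|\beta\|^2).$$
Hence $\ell\ge\lambda$, and $\lambda$ can be taken arbitrarily close to $\ell_*$.

**(b)** Take $\lambda=\ell_*+\epsilon/2$. By (6), we can fix $s'$ with $s_\lambda<s'<1$. Starting from $\beta_0=0$, iterate
$$\zeta_t=y-U\beta_t,\qquad \beta_{t+1}=\mathcal R\zeta_t .$$
The learner obtains $\zeta_t=y-f(\beta_t)+F\beta_t$ from one forward pass per example. It rounds outputs in $[-N,N]$ to accuracy $1/N$. By (10), this changes $\beta_{t+1}$ by $o(1)$.

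Apply Lemma 3 to $(1,0)$ and to the vectors $(0,\beta_t-\beta_{t-1})$. Together with (10), this gives w.h.p., for any fixed number of steps,
$$\|\beta_1\|\le\sqrt{s'}+o(1),\qquad \|\beta_{t+1}-\beta_t\|\le\sqrt{s'}\,\|\beta_t-\beta_{t-1}\|+o(1).$$
By induction, the iterates are bounded by a constant independent of $t$. The outputs are then $O(\sqrt N)$, so they stay within the rounding range.

Lemma 1 gives $\|F\|=O(\sqrt N)$. By (9) and Lemma 3 applied to $(1,\beta_t)$,
$$\frac{\|\zeta_t-F\beta_{t+1}\|^2}N\le\lambda\big(1+\|\beta_t\|^2-\|\beta_{t+1}\|^2\big)+o(1)\le\lambda+C(s')^{t/2}+o(1).$$
Replacing $F\beta_{t+1}$ by $F\beta_t$ changes the left side by at most $C(s')^{t/2}+o(1)$ and turns it into the loss at $\beta_t$. A sufficiently large constant $t$ completes the proof. ∎

### B.3 Proof of Theorem 3

**(a)** By Lemma 4, there is a constant $c_1>0$ for which $\tilde v_\mu=c_1\bar g_\mu$ is normalized. This family is independent of the inputs. A batch maps $e$ to $e-\eta A\Delta$, where
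$$\Delta=N^{-1/2}\sum_te_{\mu_t}\,g_t\otimes x_{\mu_t}.$$
By the definition of $\bar g_\mu$, we have $\mathbb E\Delta=(M/c_1)\tilde A^{\rm T}e/N$. Since $\|g_t\|\le M\max_\mu\|u_\mu\|$, we also have $\mathbb E\|\Delta\|^2\le C\|e\|^2/N$. These are the estimates (8) up to constant factors, so the argument of B.1 applies.

**(b)** By Lemma 5, it remains to bound $\kappa$. Gaussian integration by parts, (7) at $x=0$, and Fact 5 give
$$\mathbb E\,Z\Psi(Z)=\mathbb E\,\Psi'(|Z|)=2\Psi'(0)=\sqrt2 .$$
For $x\ge0$, equation (7) reads
$$\Psi'(x)=\mathbb E(x+Z)_++\mathbb E[\omega(x+Z);\,x+Z\ge0].$$
The first term is 1-Lipschitz. The second is the Gaussian smoothing of a function with values in $[0,\sqrt{2/\pi}]$, so its derivative is bounded in absolute value by $\sqrt{2/\pi}\,\mathbb EZ_+=1/\pi$. Hence
$$\operatorname{Var}\Psi'(Z)\le(1+1/\pi)^2\operatorname{Var}|Z|=(1+1/\pi)^2(1-2/\pi)<0.633 .$$
Let $a_j$ be the coefficients of $\Psi$ in the orthonormal Hermite basis. Since $\Psi$ is odd, $\operatorname{Var}\Psi'(Z)=\sum_{j\ge3}ja_j^2$. Also $a_1^2=2$. Therefore $\mathbb E\Psi(Z)^2<2+0.211$, and $\kappa>2/2.211>0.9$. Finally, $\kappa<1$ because $\Psi$ is not linear. ∎

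### B.4 Proofs of Lemmas

#### Proof of Lemma 1

Condition on the signals, so that expectations are over the inputs. For $z\in\mathbb C$, set
$$Y=\begin{pmatrix}0&A\\-\tilde A^{\rm T}&0\end{pmatrix},\qquad P(z)=\begin{pmatrix}zI&0\\0&I\end{pmatrix}+Y.$$
When $P(z)$ is invertible, the upper left block of its inverse is $(z+K)^{-1}$.

Write $Y=\sum_iZ_iY_i$, where the $Z_i$ are the coordinates of the inputs. The matrices $Y_i$ have disjoint supports and squared Frobenius norm $O(n/N)=O(1/d)$. With (4) and (5), this shows that the self-adjoint dilations of $Y$ and $P(z)$ have $\sigma=O(1)$ and $\bar v=O(d^{-1/2})$. Since $d\ge(\log n)^4$, the error in Fact 1 is $o(1)$ at $t=\sqrt{\log n}$. In particular, $\|Y\|\le C$ w.h.p., which is the first claim.

Now assume $\alpha<\sum_l\cos^2\theta_l$. We bound $P_{\rm free}(z)^{-1}$ uniformly on bounded subsets of $\{\operatorname{Re}z\ge0\}$.

*Step 1: a scalar equation.* Since $c_l/(1+c_l)=\cos^2\theta_l$, there is $h_0>1$ with $\alpha^{-1}\sum_lc_l/(h_0+c_l)=1$. Consider the map
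$$h\mapsto z+\frac1\alpha\sum_l\frac{c_lh}{h+c_l}.$$
If $\operatorname{Re}h\ge h_0$, then $\operatorname{Re}\frac h{h+c_l}\ge\frac{h_0}{h_0+c_l}$ and $\big|\frac h{h+c_l}\big|\le1$. The map therefore sends this half-plane into a bounded subset of itself. By Brouwer's theorem, it has a fixed point $h$ there.

Put $g_0=1/h$ and $g_l=h/(h+c_l)$. Let $G$ be block diagonal with blocks $g_0I_N,g_1I_{nd},\dots,g_LI_{nd}$. Both $G$ and $G^{-1}$ are bounded. Since $h_0>1$,
$$S:=\frac1\alpha\sum_lb_l^2|g_0g_l|^2\le\frac1\alpha\sum_l\frac{c_l(1+c_l)}{(h_0+c_l)^2}<1. \tag{11}$$

*Step 2: factorization.* By (4) and (5), $\mathbb E[YGY]$ is within $o(1)$ of the block-scalar matrix with first block $-\alpha^{-1}\sum_lc_lg_l$ and remaining blocks $-g_0c_l$. The fixed-point equation gives
$$G^{-1}+\mathbb E[YGY]=\operatorname{diag}(zI,I)+o(1).$$
Let $Y_+=\sum_iY_i\otimes\Lambda_i$ and $Y_-=\sum_iY_i\otimes\Lambda_i^*$. Then $Y_-GY_+=\mathbb E[YGY]\otimes1$, and so
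$$P_{\rm free}(z)=(1+Y_-G)\,G^{-1}\,(1+GY_+)+o(1). \tag{12}$$

*Step 3: inverting the factors.* The relations $\Lambda_i^*\Lambda_j=\delta_{ij}$ imply
$$\|(GY_+)^j\|^2=\|\Gamma_+^j(I)\|,\qquad\|(Y_-G)^j\|^2=\|\Gamma_-^j(I)\|,$$
where $\Gamma_+(X)=\mathbb E[Y^{\rm T}G^*XGY]$ and $\Gamma_-(X)=\mathbb E[YGXG^*Y^{\rm T}]$. These maps have bounded norm. Up to $o(1)$, they act on block scalars $(q_0,(q_l)_l)$ by
$$\Gamma_+q=\Big(\frac1\alpha\sum_lb_l^2|g_l|^2q_l,\ \big(|g_0|^2q_0\big)_l\Big),\qquad \Gamma_-q=\Big(\frac1\alpha\sum_l|g_l|^2q_l,\ \big(b_l^2|g_0|^2q_0\big)_l\Big).$$
Both limiting maps satisfy $\Gamma^3=S\Gamma$. By (11), there is a fixed $j$ for which $(GY_+)^j$ and $(Y_-G)^j$ have norm at most $1/2$ for large $n$. Neumann series then bound the inverses of both outer factors in (12). Hence $\|P_{\rm free}(z)^{-1}\|\le C$.

*Step 4: the Lyapunov matrix.* Fact 1 transfers this bound to $P(z)$ on any fixed finite net. Since $P$ is 1-Lipschitz in $z$, the bound extends to a half-disc. Large $|z|$ is covered by $\|K\|\le C$. Thus, w.h.p.,
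$$\|(z+K)^{-1}\|\le\frac{C}{1+|z|}\qquad\text{for all }\operatorname{Re}z\ge0.$$
All eigenvalues of $K$ therefore have positive real part. The matrix $Q=\int_0^\infty\exp(-tK^{\rm T})\exp(-tK)\,dt$ solves $K^{\rm T}Q+QK=I$. Plancherel's theorem gives $Q\preceq CI$. The inequality $\|\exp(-tK)e\|\ge\exp(-t\|K\|)\|e\|$ gives $Q\succeq cI$. ∎

#### Proof of Lemma 2

The rows $F_\mu$ have second-moment matrix $\Sigma=\bigoplus_l(c_l+o(1))I$. We check the variance condition in Fact 3, for which it suffices to take $Q$ real and symmetric.

Given the vectors $v^l$, the row is Gaussian with covariance $\bigoplus_lv^l(v^l)^{\rm T}\otimes I_d/\sin^2\theta_l$. The conditional variance of $F_\mu^{\rm T}QF_\mu$ is at most $Cd\sum_l\|v^l\|^4$, whose expectation is $O(dn^2)=o(N^2)$. The conditional mean is a sum of quadratic forms in the $v^l$, with matrices of norm $O(d)$.

It remains to show that $\operatorname{Var}(v^{\rm T}Q'v)=o(n^2)$ for symmetric $Q'$ with $\|Q'\|\le1$. Write
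$$v^{\rm T}Q'v=\frac{\operatorname{tr}Q'}n\|v\|^2+\sum_i\Big(Q'_{ii}-\frac{\operatorname{tr}Q'}n\Big)v_i^2+\sum_{i\ne j}Q'_{ij}v_iv_j .$$
The first term has variance $o(n^2)$ by (R3) and the moment bounds in B.1. The second has variance $O(n)$ by exchangeability, since its coefficients sum to zero. The third has variance $O(n)$ by sign symmetry. Fact 3 now gives $N^{-1}\operatorname{tr}R\to s_\lambda$.

Let $\hat\Sigma=F^{\rm T}F/N$, and let $\hat\Sigma_\mu$ be the same matrix with row $\mu$ omitted. The Schur complement formula gives
$$\frac1{R_{\mu\mu}}=\lambda+\frac\lambda NF_\mu^{\rm T}(\lambda+\hat\Sigma_\mu)^{-1}F_\mu=\lambda+\frac\lambda N\operatorname{tr}\big[\Sigma(\lambda+\hat\Sigma)^{-1}\big]+o_{L^2}(1).$$
The second equality uses the variance bound and the fact that the two resolvents differ by a rank-one matrix of bounded norm. The main term does not depend on $\mu$. Hence the $R_{\mu\mu}$ are close in mean square to their average, which tends to $s_\lambda$. ∎

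#### Proof of Lemma 3

We may assume $\|b\|=1$. Let $\mathcal F_0$ contain the inputs, the estimates and the learner's random seed. In Steps 1–3 we condition on $\mathcal F_0$ and assume (3).

Row $\mu$ of $\Xi$ equals $T_\mu\xi_\mu$, where
$$\xi_\mu=y_\mu\oplus\bigoplus_l\frac{v_\mu^l-u_\mu^l}{\sin\theta_l},\qquad T_\mu=1\oplus\bigoplus_l(I_n\otimes x_\mu^l).$$
The $\xi_\mu$ are independent, centered and uniformly sub-Gaussian. By (3),
$$\|T_\mu\|^2\le2d,\qquad\sum_\mu T_\mu T_\mu^{\rm T}\preceq2NI. \tag{13}$$

We extend the protocol. The learner first obtains each label with one question. After computing $b$, it asks whether $|(\Xi b)_\mu|\le N$ and, if so, obtains this value to accuracy $1/N$. Finally it pads with trivial questions, so that every example receives exactly $B=\lceil2n^{1/6}\rceil$ questions. Let $\mathcal F_t$ be the information after $t$ answers, and let $\mu_t$ be the example questioned at step $t$.

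*Step 1: the posterior.* The values of $(\xi_1,\dots,\xi_N)$ consistent with a transcript form a product set $\prod_\mu\Omega_\mu(t)$. Given $\mathcal F_t$, the $\xi_\mu$ therefore remain independent, each conditioned on its own set. Step $t$ changes only the set of example $\mu_t$. Define
$$J=1+\max_\mu\log\frac1{P_\mu(\Omega_\mu(NB))},$$
where $P_\mu$ is the law of $\xi_\mu$ given $\mathcal F_0$.

When the other examples are fixed, the possible final sets of example $\mu$ form a partition with at most $2^B$ cells. The realized cell thus has mass below $2^{-B}\exp(-a)$ with probability at most $\exp(-a)$. A union bound gives
$$\|J\|_{L^q}\le C_q(B+\log N)\le C_qB. \tag{14}$$

Let $\bar\xi_\mu(t)$ and $S_\mu(t)$ be the posterior mean and second-moment matrix of $\xi_\mu$. For a unit vector $h$, Jensen's inequality gives
$$c\,h^{\rm T}S_\mu(t)h\le\log\frac{\mathbb E\exp(c\langle h,\xi_\mu\rangle^2)}{P_\mu(\Omega_\mu(t))}\le CJ .$$
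Consequently,
$$\|\bar\xi_\mu(t)\|^2\le\|S_\mu(t)\|\le CJ\qquad\text{for all }\mu,t. \tag{15}$$

*Step 2: a matrix martingale.* Let $R^\circ$ be $R$ with its diagonal set to zero, so that $\|R^\circ\|\le1/\lambda$. Put $\bar\Xi_t=\mathbb E[\Xi\mid\mathcal F_t]$. Conditional independence gives
$$X_t:=\mathbb E[\Xi^{\rm T}R\,\Xi\mid\mathcal F_t]=\sum_\mu R_{\mu\mu}T_\mu S_\mu(t)T_\mu^{\rm T}+\bar\Xi_t^{\rm T}R^\circ\bar\Xi_t .$$
Write $\mu=\mu_t$, and let $\delta S$ and $\delta\bar\xi$ be the changes in its posterior moments at step $t$. The increment of $X_t$ is
$$D_t=R_{\mu\mu}T_\mu\,\delta S\,T_\mu^{\rm T}+a_t\hat a_t^{\rm T}+\hat a_ta_t^{\rm T},$$
where $a_t=T_\mu\delta\bar\xi$ and $\hat a_t$ is row $\mu$ of $R^\circ\bar\Xi_{t-1}$. By (13) and (15),
$$\|a_t\|^2\le CdJ,\qquad\sum_ta_ta_t^{\rm T}\preceq CJBN\,I, \tag{16}$$
and
$$D_t^2\preceq C\big(dJ^2\,T_\mu T_\mu^{\rm T}+\|\hat a_t\|^2a_ta_t^{\rm T}+dJ\,\hat a_t\hat a_t^{\rm T}\big). \tag{17}$$

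*Step 3: its quadratic variation.* Fix $q\ge2$. For each $\mu$, row $\mu$ of $R^\circ\bar\Xi_t$ is a vector martingale started at zero, with increments $R^\circ_{\mu\mu_t}a_t$. Its quadratic variation is at most $CdJB\sum_\nu(R^\circ_{\mu\nu})^2\le CdJB$. The Hilbert-space Burkholder–Davis–Gundy inequality, (14), and a sum over $\mu$ give
$$\Big\|\max_t\|\hat a_t\|^2\Big\|_{L^q}\le C_qN^{1/q}dB^2. \tag{18}$$

Next fix a unit vector $h$ and put $\pi_t=\bar\Xi_th$. Step $t$ changes only coordinate $\mu_t$ of this vector, by $\langle a_t,h\rangle$, and each coordinate changes at most $B$ times. The increment $\pi_{\mathcal I}$ over any time interval $\mathcal I$ therefore satisfies
$$\|\pi_{\mathcal I}\|^2\le B\sum_{t\in\mathcal I}\langle a_t,h\rangle^2 .$$
Every $\pi_t$ is a sum of $O(\log N)$ increments over dyadic intervals, and every step lies in $O(\log N)$ such intervals. Using (16),
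$$\sum_t\langle\hat a_t,h\rangle^2\le B\sum_\mu\max_t(R^\circ\pi_t)_\mu^2\le CB\log N\sum_{\mathcal I\text{ dyadic}}\|R^\circ\pi_{\mathcal I}\|^2\le CJB^3N\log^2N. \tag{19}$$
This bound holds on every transcript and for every $h$.

Combining (13), (14) and (16)–(19) yields
$$\Big\|\ \big\|\textstyle\sum_tD_t^2\big\|\ \Big\|_{L^{q/2}}\le C_q\,dN\big(B^3+N^{1/q}B^4+B^5\log^2N\big).$$
Apply Fact 2, and bound the trace by $1+p=O(N)$ times the norm. This gives
$$\big\|\,\|X_{NB}-X_0\|\,\big\|_{L^q}\le C_qN^{2/q}B^{5/2}\sqrt{dN}\le C_qN\,n^{4/q-1/12}.$$
For $q=100$, the right side is $o(N)$.

*Step 4: the initial value.* We now remove the conditioning. Since $\bar\Xi_0=0$,
$$X_0=\sum_\mu R_{\mu\mu}T_\mu S_\mu(0)T_\mu^{\rm T}.$$
The matrices $T_\mu S_\mu(0)T_\mu^{\rm T}$ are i.i.d., have mean $I+o(1)$, and have norm $O(d)$ under (3). By Fact 4, their average is $I+o_P(1)$.

Since $\|S_\mu(0)\|\le C$, replacing $R_{\mu\mu}$ by $s_\lambda$ costs at most $C\|\sum_\mu|R_{\mu\mu}-s_\lambda|T_\mu T_\mu^{\rm T}\|$. By the block structure of $T_\mu$ and Cauchy–Schwarz, this is at most
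$$C\Big(\sum_\mu(R_{\mu\mu}-s_\lambda)^2\Big)^{1/2}\Big(N+\max_l\sup_{\|h\|=1}\sum_\mu\langle x_\mu^l,h\rangle^4\Big)^{1/2}.$$
Chevet's inequality gives
$$\mathbb E\sup_{\|h\|=1}\Big(\sum_\mu\langle x_\mu^l,h\rangle^4\Big)^{1/4}\le(3N)^{1/4}+\sqrt d=O(N^{1/4}),$$
where we used $d\le n$. By Lemma 2, the cost is $o_P(N)$. We conclude that $\|X_{NB}/N-s_\lambda I\|\to0$ in probability.

*Step 5: the realized value.* W.h.p. all rows of $\Xi$ have norm $O(\sqrt N)$, so the appended questions report that every $(\Xi b)_\mu$ is in range. On such a transcript, $\Xi b$ lies in a known ball of radius $N^{-1/2}$. Hence
$$\big|\,\|R^{1/2}\Xi b\|-(b^{\rm T}X_{NB}b)^{1/2}\big|\le2(\lambda N)^{-1/2},$$
and the lemma follows. ∎

#### Proof of Lemma 4

Each $\Phi_t$ is odd, nondecreasing and of at most linear growth, and $\Phi_1$ has a jump. Hence $0<\chi<1$.

*Step 1: fresh signals.* Let $\mathbf m_t$ be the memory after $t-1$ independent Gaussian signals. Define
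$$V_t(u)=\mathbb E\,\mathrm{top}_k(u+\mathbf m_t),\qquad V=\frac1M\sum_tV_t .$$

We use the following observation. Suppose the empirical law of the coordinates of $h\in\mathbb R^n$ converges in Wasserstein distance $W_2$ to the law of $m_t+Z_t$, and $\|h'-h\|^2=o(n)$. Then
$$\|\mathrm{top}_k(h')-\mathrm{thr}_{\tau_t}(h)\|^2=o(n). \tag{20}$$
Indeed, the limiting law has a positive density, so the $k$-th largest magnitude in $h'$ tends to $\tau_t$. The two selected sets then differ in $o(n)$ coordinates. By $W_2$ convergence, these coordinates carry squared norm $o(n)$.

Run the scalar recursion (2) in every coordinate with the same Gaussian signals, and call the result $\mathbf m_t^*$. Its coordinates are i.i.d. copies of $m_t$. Induction using (20) gives $\|\mathbf m_t-\mathbf m_t^*\|^2=o_P(n)$.

Let $u$ range over any deterministic sequence whose empirical law tends to $\mathcal N(0,1)$ in $W_2$. Apply (20) with $h=u+\mathbf m_t^*$ and $h'=u+\mathbf m_t$, and take expectations using uniform integrability. This gives
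$$\|V(u)-\Phi(u)\|^2=o(n),$$
where $\Phi$ acts coordinatewise.

The $W_2$ distance from the empirical law of $u$ to $\mathcal N(0,1)$ is $n^{-1/2}$-Lipschitz in $u$. By Gaussian concentration, it tends to zero uniformly over $u_1,\dots,u_N$. Thus $(u_\mu,V(u_\mu))$ satisfies (4), with $c=\mathbb E\,Z\Phi(Z)$ and $b^2=\mathbb E\,\Phi(Z)^2$.

These pairs are i.i.d., and $\|V(u)\|\le\|u\|+M\sqrt n$. Since $V$ commutes with signed permutations, the blocks of their second-moment matrix are multiples of $I$. Fact 4 gives (5).

*Step 2: signals from the dataset.* The difference $\mathbb E[g_t\mid\mu_t=\mu]-V_t(u_\mu)$ is an average over tuples $(\mu_1,\dots,\mu_{t-1})$. Call a tuple good if its entries are distinct and differ from $\mu$. Given $u_\mu$, the term of a good tuple has mean zero over the dataset.

Expand the fourth power of the norm of this average over four tuples. A term has expectation zero if one of its tuples is good and disjoint from the other three. Otherwise there are at least two coincidences among the indices and $\mu$, which happens for a fraction $O(N^{-2})$ of the terms. Each term has expectation $O(n^2)$. Therefore
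$$\mathbb E\|\bar g_\mu-V(u_\mu)\|^4=O(n^2/N^2).$$
It follows that
$$\max_\mu\|\bar g_\mu-V(u_\mu)\|=o_P(\sqrt n),\qquad\sum_\mu\|\bar g_\mu-V(u_\mu)\|^2=O_P(n)=o_P(N).$$
The first bound transfers (4) to $\bar g_\mu$, and the second transfers (5). ∎

#### Proof of Lemma 5

*Step 1: $\gamma\uparrow1$.* By induction, $\tau_t$ and the law of $m_t$ are continuous in $\gamma$. The functions $\Phi_t$ then converge almost everywhere, with a common linear bound. So $\chi$ is continuous at $\gamma=1$, and we set $\gamma=1$.

*Step 2: $M\to\infty$.* Each $m_t$ is symmetric, and for $x\ge0$,
$$\mathbb P(|m_{t+1}|>x)=\big(\mathbb P(|m_t+Z_t|>x)-r\big)_+ .$$
The probability $\mathbb P(|a+Z|>x)$ increases with $|a|$. Since $m_1=0$, induction shows that $|m_t|$ increases stochastically and that $\tau_t$ increases.

Removing the largest fraction $r$ removes at least that fraction of the second moment. Hence $\mathbb Em_{t+1}^2\le(1-r)(\mathbb Em_t^2+1)$, which gives $\mathbb E(m_t+Z_t)^2\le1/r$ and $\tau_t\le1/r$. Thus $\tau_t\to\tau$, and $m_t$ converges in distribution to a variable $m$. Its law is
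$$r\,\delta_0+r\,D(y)\mathbf 1\{|y|\le\tau\}\,dy,$$
where the bounded function $D$ satisfies
$$D(y)=\varphi(y)+\mathbb E[D(y+Z);\,|y+Z|\le\tau]. \tag{21}$$
The functions $\Phi_t$, and hence their averages, converge in Gaussian $L^2$ to the odd function $\Phi_\infty(a)=\mathbb E\,\mathrm{thr}_\tau(a+m)$. For $a>0$,
$$\frac{\Phi_\infty(a)}{r\tau}=\frac a\tau\mathbf 1\{a>\tau\}+\int_0^{\min(a,2\tau)}\frac{a+\tau-x}\tau\,D(\tau-x)\,dx. \tag{22}$$

*Step 3: $r\to0$.* The threshold $\tau$ is at least the Gaussian quantile at the first step, so $\tau\to\infty$. Let $S_j$ be a standard Gaussian walk started at $y$, and let $\sigma$ be its exit time from $[-\tau,\tau]$. Iterating (21) gives $D(y)=\mathbb E\sum_{j<\sigma}\varphi(S_j)$.

Let $\varphi_t$ be the $\mathcal N(0,t)$ density, and define the potential
$$G(y)=\sum_{j\ge1}\big(\varphi_j(0)-\varphi_j(y)\big).$$
Telescoping gives $\mathbb EG(y+Z)-G(y)=\varphi(y)$. Moreover, for a constant $c_*$,
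$$G(y)=|y|+c_*+O\big((1+|y|)^{-1}\big).$$
To see this, compare the sum with $\int_0^\infty(\varphi_t(0)-\varphi_t(y))\,dt=|y|$. The terms $\varphi_t(0)$ contribute a constant discrepancy. The terms $\varphi_t(y)$ contribute at most the total variation of $t\mapsto\varphi_t(y)$, which is $O(1/|y|)$.

Optional stopping now gives $D(y)=\mathbb EG(S_\sigma)-G(y)$. For $y=\tau-x$ with $0\le x\le2\tau$, this reads
$$D(\tau-x)=\big(\tau-|\tau-x|\big)+\mathbb E\big(|S_\sigma|-\tau\big)+O\big((1+|\tau-x|)^{-1}\big). \tag{23}$$

We have $\mathbb E[Z-a\mid Z>a]\le\sqrt{2/\pi}$ for all $a\ge0$. Conditioning on the position before the last step shows that both $\omega(x)$ and the mean overshoot in (23) lie in $[0,\sqrt{2/\pi}]$. For fixed $x$, the probability of exiting at $-\tau$ tends to zero, so the same conditional bound shows that the mean overshoot in (23) tends to $\omega(x)$. Consequently,
$$0\le D(\tau-x)\le x+C,\qquad D(\tau-x)\to x+\omega(x)=\Psi'(x).$$

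Dominated convergence in (21) proves (7). The right side of (22) tends to $\Psi(a)$ and is bounded by $C(1+a^3)$. Hence $\Phi_\infty/(r\tau)\to\Psi$ in Gaussian $L^2$. The ratio defining $\chi$ is invariant under scaling, so it tends to $\kappa$. ∎
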